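# Nonparametric Bayesian Posterior Contraction by One Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the posterior contraction theorem of Alberola Boloix and Casado Telletxea [1] for models indexed by a separable Hilbert space. In place of their Langevin SPDE, we use one integration by parts against a radial test function. This turns a gradient inequality on a single sphere into an exponential tail bound for the posterior. The constants are explicit, and the argument also applies under weak concavity. The statement printed in [1] needs small corrections, and one-dimensional examples show that they cannot be avoided.

## 1. Introduction

A posterior contraction rate (PCR) is the radius of a ball around the true parameter that holds most of the posterior mass for most samples. The classical way to find one is through tests and entropy bounds [5, 13]. Mou et al. [10] proposed another: regard the posterior as the equilibrium of a Langevin diffusion, and estimate the moments of that diffusion. Alberola Boloix and Casado Telletxea [1] carried this out in Hilbert space. Their main result, Theorem 3.1 of [1], is a finite-sample PCR in which the trace of a covariance operator takes the place of the dimension.

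Their proof relies on the well-posedness of an SPDE, the identification of its invariant measure, and convergence to equilibrium. It then uses the Itô formula in Hilbert space, the Burkholder–Davis–Gundy inequality, and a passage to the limit in moments of all orders. We show that none of these is needed.

### 1.1. Contributions and structure of the paper

Our proof uses integration by parts on the real line, Fubini's theorem and dominated convergence. It invokes the empirical process assumption at one deterministic radius. This matters because the assumption is stated one radius at a time, whereas the proof in [1] applies it along a whole trajectory.

Section 2 fixes the setting and states the tail bound on which everything rests. Section 3 gives the PCRs and compares them with the statements in [1]. Section 4 contains the examples, which are independent of the proofs. The proofs are in Appendix A.

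### 1.2. Related work

The closest antecedent of our tail bound is Theorem A(b) of Huang, Ji, Liu and Yi [8]. They use surface integrals and a differential inequality to bound a stationary Fokker–Planck measure on $\mathbb R^d$ outside the sublevel sets of a Lyapunov function. Proposition 2.1 is a Hilbert space counterpart for the distance function, with one explicit test function doing the work of the level set analysis. Exponential test functions under drift conditions go back at least to Hajek [6].

Integration by parts for Gaussian measures is classical [3]. In finite dimensions it is a standard source of moment bounds for Gibbs measures, as in [2, 11], and Rosa [12] applies it to posterior contraction and Bernstein–von Mises theorems. Using convexity to extend a bound from a sphere to its exterior is familiar from M-estimation [7] and Laplace approximation [9, 14]. A different approach to PCRs in strong norms, through Wasserstein dynamics, is developed in [4]. Our proofs do not depend on any result from these works.

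## 2. Background

### 2.1. Bayesian inference and posterior contraction

Let $\mathcal H$ be a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\gamma=\mathcal N(0,Q)$, where $Q$ is self-adjoint, positive definite and of trace class. The sample $X^n=(X_1,\dots,X_n)$ is i.i.d. from $\mathbb P_{\theta^*}$, in a dominated model with densities $p_\theta$, $\theta\in\mathcal H$. The empirical and population log-likelihoods are

$$
F_n(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(X_i),\qquad F(\theta)=\mathbb E_{\theta^*}\log p_\theta(X_1).
$$

The prior is proportional to $e^{-V}d\gamma$, so the posterior is

$$
d\Pi(\theta\mid X^n)=Z^{-1}e^{-U(\theta)}\,d\gamma(\theta),\qquad U=V-nF_n .
$$

As in [1], $Z$ is finite and $V$, $F_n$, $F$ are Fréchet differentiable. For $\delta\in(0,1)$, we call $R$ a *contraction radius at level $\delta$* if

$$
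\mathbb P_{\theta^*}^{\otimes n}\Big(\Pi\big(\|\theta-\theta^*\|\ge R\mid X^n\big)\le\delta\Big)\ge1-\delta .
$$

### 2.2. The posterior drift

Define

$$
b(\theta)=\theta+Q\nabla V(\theta)-nQ\nabla F_n(\theta).
$$

The Langevin equation in [1] has drift $-b/n$. We need only the vector field itself, together with two assumptions from that paper.

**(A)** *(Lipschitz gradients.)* The maps $Q\nabla F_n$ and $Q\nabla V$ are Lipschitz on $\mathcal H$.

**(B)** *(Monotone drift.)* For all $\theta_1,\theta_2\in\mathcal H$,
$$\langle Q\nabla U(\theta_1)-Q\nabla U(\theta_2),\theta_1-\theta_2\rangle\ge0 .$$

The following statement is deterministic: the sample is held fixed.

**Proposition 2.1.** *Assume (A) and (B). Let $r,\lambda>0$, and suppose that*

$$
\langle b(\theta),\theta-\theta^*\rangle\ge\operatorname{tr}Q+\lambda\|Q\|_{\rm op}\,r\qquad\text{whenever }\|\theta-\theta^*\|=r. \tag{1}
$$

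*Then, for every $t>0$,*

$$
\Pi\big(\|\theta-\theta^*\|\ge r+t\mid X^n\big)\le e^{-\lambda t}.
$$

## 3. Posterior contraction rates (PCRs)

### 3.1. PCRs under strong concavity

The remaining assumptions of [1] are as follows. We abbreviate the nonnegative numbers $\varepsilon_i(n,\delta)$ to $\varepsilon_i$.

**(C.1)** *(One-point strong concavity.)* For some $\mu>0$ and all $\theta$,
$$-\langle Q\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2 .$$

**(C.2)** *(Gradient control.)* For each $r>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{\|\theta-\theta^*\|\le r}\|Q\nabla F_n(\theta)-Q\nabla F(\theta)\|\le\varepsilon_1r+\varepsilon_2 .$$

**(C.3)** *(Prior control.)* For some $B>0$ and all $\theta$,
$$-\langle Q\nabla V(\theta),\theta-\theta^*\rangle\le B\|\theta-\theta^*\| .$$

To account also for the Gaussian factor of the prior, let $B_*\ge0$ be any constant such that

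$$
-\langle\theta+Q\nabla V(\theta),\theta-\theta^*\rangle\le B_*\|\theta-\theta^*\|\qquad\text{for all }\theta. \tag{2}
$$

This is not an extra assumption. Since $-\langle\theta,\theta-\theta^*\rangle\le\|\theta^*\|\,\|\theta-\theta^*\|$, condition (C.3) always allows $B_*=B+\|\theta^*\|$.

**Theorem 3.1.** *Assume (A), (B) and (C.1)–(C.3). Let $\delta\in(0,1)$ and $n$ satisfy $\varepsilon_1<\mu$, and put $m=n(\mu-\varepsilon_1)$. Then*

$$
\sqrt{\frac{\operatorname{tr}Q}{m}}+\frac{B_*+n\varepsilon_2}{m}+2\sqrt{\frac{\|Q\|_{\rm op}\log(1/\delta)}{m}} \tag{3}
$$

*is a contraction radius at level $\delta$. In particular, if $\varepsilon_1\le\mu/6$, so is*

$$
\frac65\left(\sqrt{\frac{\operatorname{tr}Q}{n\mu}}+\frac{B_*}{n\mu}+\frac{\varepsilon_2}{\mu}+2\sqrt{\frac{\|Q\|_{\rm op}\log(1/\delta)}{n\mu}}\right). \tag{4}
$$

**Remark 1 (Comparison with [1]).** For $\varepsilon_1\le\mu/6$, the radius printed in Theorem 3.1 of [1] is

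$$
c\sqrt{\frac{\operatorname{tr}Q}{n\mu}}+\frac{B}{n\mu}+\frac{\varepsilon_2}{\mu}+c\sqrt{\frac{\|Q\|_{\rm op}\log(1/\delta)}{n\mu}}, \tag{5}
$$

with $c$ universal. Our statement differs from the printed one in three places. In each, it follows what the proof in [1] uses or obtains.

1. Condition (C.1) is printed in [1] with the opposite sign, which is incompatible with $\theta^*$ maximizing $F$. The proof there uses the sign given here.
2. The estimate of the term (J4) in [1] uses (2) in place of (C.3). The constant called $B$ in that proof is therefore our $B_*$.
3. The proof in [1] ends with an unspecified universal constant multiplying all four terms. In (4) the constants are explicit.

Section 4 shows that (5) is false in general: the dependence on $\theta^*$ cannot be omitted, and neither middle term can have coefficient $1$. The printed radius is nevertheless valid asymptotically in the usual regime. Fix the model, the prior and $\delta$, and suppose that $\varepsilon_1\le\mu/6$ and $\varepsilon_1\varepsilon_2=o(n^{-1/2})$. The middle term of (3) is then $\varepsilon_2/\mu+o(n^{-1/2})$, so (5) with $c=3$ is a contraction radius for all large $n$.

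**Remark 2.** We do not use the assumptions of [1] that $\theta^*$ lies in the Cameron–Martin space and that $F_n$ is twice differentiable.

### 3.2. PCRs under weak concavity

Now replace (C.1) and (C.2) by the following conditions, where $\psi$ and $\zeta$ are arbitrary real functions on $[0,\infty)$.

**(W.1)** For all $\theta$, we have $-\langle Q\nabla F(\theta),\theta-\theta^*\rangle\ge\psi(\|\theta-\theta^*\|)$.

**(W.2)** Condition (C.2) holds with $\varepsilon(n,\delta)\zeta(r)$ in place of $\varepsilon_1r+\varepsilon_2$.

**Theorem 3.2.** *Assume (A), (B), (C.3), (W.1) and (W.2), and let $\delta\in(0,1)$. If $z>0$ satisfies*

$$
\psi(z)\ge\varepsilon(n,\delta)\zeta(z)z+\frac{B_*}{n}z+\frac{\operatorname{tr}Q+\|Q\|_{\rm op}\log(1/\delta)}{n}, \tag{6}
$$

*then $2z$ is a contraction radius at level $\delta$.*

Theorem 3.2 of [1] states the radius $z^*$ that gives equality in (6), although the Markov inequality concluding its proof yields $ez^*$. We obtain $2z^*$, without the convexity conditions and differential inequalities imposed there on $\psi$ and $\zeta$.

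## 4. Examples: the corrections are necessary

In both examples $\mathcal H=\mathbb R$ and $n=1$. The log-likelihood is smooth and concave with bounded second derivative, and $V$ is linear, so (A) and (B) hold. The constant $c$ in (5) is arbitrary but fixed.

**Example 1 (The prior term).** Take $Q=12$, $V(\theta)=-v\theta/12$ and $\delta=1/4$. We observe $(S,Y)$ with $Y=S\theta+\xi$. Here $\xi\sim\mathcal N(0,1)$ is independent of $S>0$, and $S^2$ is uniform on $\{5/6,7/6\}$. With $h=\theta-\theta^*$,

$$
QF'=-12h,\qquad QF_1'-QF'=12(1-S^2)h+12S\xi .
$$

We may therefore take $\mu=12$, $\varepsilon_1=2=\mu/6$ and $\varepsilon_2=26$, whatever $v$ and $\theta^*$ are. The event $\{S^2=5/6,\ |\xi|\le2\}$ has probability greater than $\delta$. On it, the posterior law of $h$ is

$$
\mathcal N\left(\frac{v-\theta^*+12S\xi}{11},\ \frac{12}{11}\right).
$$

First let $v=0$, $B=1$ and $\theta^*\to\infty$. The radius (5) stays fixed while the posterior mean of $h$ diverges. Hence $B_*$ cannot be replaced by $B$, even at the cost of a universal factor.

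Next let $\theta^*=0$ and $v=B=B_*\to\infty$. The posterior mean is $B/11+O(1)$, while (5) is $B/12+O(1)$. Hence the prior term cannot have coefficient $1$.

**Example 2 (The empirical term).** Take $Q=1$, $V=0$, $\theta^*=0$, $B=B_*=1$ and $\delta=1/50$. For large $K$, let

$$
A_0(\theta)=\log\big(1+e^{K(\theta^2-1)}\big),\qquad A_1(\theta)=K\theta^2+\log\cosh(12K\theta).
$$

These are the log-Laplace transforms of two symmetric measures. The first, $\nu_0$, is the unit mass at $0$ plus $e^{-K}\mathcal N(0,2K)$. The second, $\nu_1$, is the equal mixture of $\mathcal N(\pm12K,2K)$. We observe $(S,Y)$, where $S$ is Bernoulli with parameter $p=1/100$ and $Y$ has conditional law $e^{\theta y-A_S(\theta)}\nu_S(dy)$. Then

$$
F_1'=Y-A_S',\qquad F'=-(1-p)A_0'-pA_1'.
$$

The functions $A_0'$ and $A_1'$ are odd, and for $\theta\ge0$,

$$
0\le A_0'(\theta)\le2K\theta\le A_1'(\theta)\le2K\theta+12K .
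$$

On $[0,1]$, concavity of $A_1'$ gives $A_1'(\theta)\ge\theta A_1'(1)\ge13K\theta$. On $[1,\infty)$ we have $A_0'(\theta)\ge K\theta$. Thus (C.1) holds with $\mu=13pK$.

The event $\{S=0,\ Y=0\}$ has probability $(1-p)/(1+e^{-K})\ge1-\delta$, and on it $F_1'-F'=p(A_1'-A_0')$. We may therefore take $\varepsilon_1=2pK\le\mu/6$ and $\varepsilon_2=12pK$.

As $K\to\infty$, the radius (5) tends to $\varepsilon_2/\mu=12/13<0.95$. On the same event, the posterior is proportional to $e^{-A_0}d\gamma$ and converges in total variation to $\mathcal N(0,1)$ conditioned on $[-1,1]$. This limit gives $\{|\theta|\ge0.95\}$ mass at least $0.05\,e^{-1/2}>\delta$. Hence $\varepsilon_2/\mu$ cannot have coefficient $1$ either.

## 5. Conclusions and future work

The PCRs of [1] follow from a lower bound on the radial component of $b$ on one sphere, with no reference to a stochastic process. We have not addressed the Laplace approximation results of [1]. Our theorems also keep the requirement of curvature in the norm of $\mathcal H$. Test functions based on weaker quadratic forms may offer a way to relax it for ill-posed inverse problems.

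## References

[1] E. Alberola Boloix and I. Casado Telletxea. SPDE methods for nonparametric Bayesian posterior contraction and Laplace approximation. arXiv preprint, March 2026.

[2] P. Ali, W. Dong and X. Wang. Penalized nonreversible Langevin for constrained sampling. arXiv:2609.25381, 2026.

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] E. Dolera, S. Favaro and E. Mainini. Strong posterior contraction rates via Wasserstein dynamics. *Probab. Theory Related Fields* 189 (2024), 659–720.

[5] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28 (2000), 500–531.

[6] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. in Appl. Probab.* 14 (1982), 502–525.

[7] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

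[8] W. Huang, M. Ji, Z. Liu and Y. Yi. Integral identity and measure estimates for stationary Fokker–Planck equations. *Ann. Probab.* 43 (2015), 1712–1730.

[9] A. Katsevich. Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899, 2023.

[10] W. Mou, N. Ho, M. J. Wainwright, P. Bartlett and M. I. Jordan. A diffusion process perspective on posterior contraction rates for parameters. *SIAM J. Math. Data Sci.* 6 (2024). arXiv:1909.00966.

[11] E. Naldi, M. Rando, L. Rosasco and S. Villa. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353, 2026.

[12] P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

[13] X. Shen and L. Wasserman. Rates of convergence of posterior distributions. *Ann. Statist.* 29 (2001), 687–714.

[14] V. Spokoiny. Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038, 2022.

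## Appendix A: Proofs

Throughout, $h=\theta-\theta^*$ and $\rho=\|h\|$. We write $\Pi$ for the posterior and $\mathbb E$ for expectation under it.

### Proof of Proposition 2.1

By (B), the function $s\mapsto\langle b(\theta^*+su),u\rangle$ is nondecreasing for each unit vector $u$. So (1) extends outwards: for $\rho\ge r$,

$$
\langle b,h\rangle\ge\frac\rho r\big(\operatorname{tr}Q+\lambda\|Q\|_{\rm op}\,r\big)\ge\operatorname{tr}Q+\lambda\|Q\|_{\rm op}\,\rho. \tag{7}
$$

*The test function.* Put $R=r+t$ and fix $N>R$. Define

$$
\phi(s)=\begin{cases}0,&0\le s\le r,\\ e^{\lambda(s-r)}-1,&r\le s\le R,\\ e^{\lambda t}-1,&R\le s\le N,\end{cases}
$$

and let $\phi$ decrease linearly to $0$ on $[N,N+1]$ and vanish afterwards. Its right derivative satisfies $\phi'=\lambda(\phi+1)$ on $[r,R)$, and $\phi'\le0$ elsewhere.

*Integration by parts.* Let $(e_k)$ be an orthonormal basis with $Qe_k=q_ke_k$, and let subscripts denote coordinates in this basis. Fix $k$ and write $\theta=y+xe_k$ with $y\perp e_k$. Under $\gamma$, the coordinate $x$ has law $\mathcal N(0,q_k)$ and is independent of $y$. For fixed $y$, the posterior weight

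$$
w(x)=\exp\Big(-\frac{x^2}{2q_k}-U(y+xe_k)\Big)
$$

satisfies $q_kw'=-b_kw$, and it is $C^1$ by (A).

The function $f(x)=\phi(\rho)h_k$ is continuous and compactly supported. It is piecewise $C^1$, because $\phi$ vanishes near $0$ and a line meets a sphere in at most two points. Hence $\int fb_kw\,dx=q_k\int f'w\,dx$. Integrating over $y$ gives

$$
\mathbb E\big[\phi(\rho)h_kb_k\big]=q_k\,\mathbb E\Big[\phi(\rho)+\phi'(\rho)\frac{h_k^2}{\rho}\Big].
$$

All integrands vanish outside $\{r\le\rho\le N+1\}$. On that set $\sum_k|h_kb_k|\le\rho\|b\|$ is bounded by (A), and $\sum_kq_kh_k^2\le\|Q\|_{\rm op}\rho^2$ is bounded too. This justifies the use of Fubini's theorem, and lets us sum over $k$ by dominated convergence:

$$
\mathbb E\Big[\phi(\rho)\big(\langle b,h\rangle-\operatorname{tr}Q\big)\Big]=\mathbb E\Big[\phi'(\rho)\frac{\langle Qh,h\rangle}{\rho}\Big]. \tag{8}
$$

*The tail bound.* Apply (7) on the left of (8), and $0\le\langle Qh,h\rangle\le\|Q\|_{\rm op}\rho^2$ on the right. Dividing by $\lambda\|Q\|_{\rm op}$, we get

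$$
\mathbb E\big[\rho\,\phi(\rho)\big]\le\mathbb E\big[\rho\,(\phi(\rho)+1)\mathbf 1_{\{r\le\rho<R\}}\big].
$$

The term $\mathbb E[\rho\,\phi(\rho)\mathbf 1_{\{r\le\rho<R\}}]$ occurs on both sides and cancels. Therefore

$$
R\,(e^{\lambda t}-1)\,\Pi(R\le\rho\le N)\le\mathbb E\big[\rho\,\phi(\rho)\mathbf 1_{\{\rho\ge R\}}\big]\le\mathbb E\big[\rho\,\mathbf 1_{\{r\le\rho<R\}}\big]\le R\,\Pi(\rho<R).
$$

Letting $N\to\infty$ gives $(e^{\lambda t}-1)\Pi(\rho\ge R)\le1-\Pi(\rho\ge R)$, that is, $\Pi(\rho\ge R)\le e^{-\lambda t}$. ∎

### Proof of Theorem 3.1

Set

$$
a=\sqrt{\frac{\operatorname{tr}Q}{m}},\qquad t=\sqrt{\frac{\|Q\|_{\rm op}\log(1/\delta)}{m}},\qquad r=\frac{B_*+n\varepsilon_2}{m}+a+t .
$$

The radius $r$ is deterministic, so the bound in (C.2) holds at this radius with probability at least $1-\delta$. On that event, (C.1), (2) and the Cauchy–Schwarz inequality give, for $\rho=r$,

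$$
\langle b,h\rangle\ge n\mu r^2-n(\varepsilon_1r+\varepsilon_2)r-B_*r=m(a+t)r\ge\operatorname{tr}Q+mtr,
$$

where the last step uses $r\ge a$. This is (1) with $\lambda=mt/\|Q\|_{\rm op}$. Proposition 2.1 yields

$$
\Pi(\rho\ge r+t)\le e^{-mt^2/\|Q\|_{\rm op}}=\delta,
$$

and $r+t$ is the radius (3). If $\varepsilon_1\le\mu/6$, then $m\ge5n\mu/6$, so (3) is at most (4). ∎

### Proof of Theorem 3.2

With probability at least $1-\delta$, the bound in (W.2) holds at radius $z$. On that event, (W.1), (2) and (6) give, for $\rho=z$,

$$
\langle b,h\rangle\ge n\psi(z)-n\varepsilon(n,\delta)\zeta(z)z-B_*z\ge\operatorname{tr}Q+\|Q\|_{\rm op}\log(1/\delta).
$$

Apply Proposition 2.1 with $r=t=z$ and $\lambda=\log(1/\delta)/z$. ∎
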